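\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}

\begin{document}
\mainmatter
\title{Smoothed Routing Number Of A High-Dimensional Pyramid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smoothed Routing Number Of A High-Dimensional Pyramid}
\institute{}
\maketitle

\begin{abstract}
Banerjee and Richards showed that a $d$-dimensional pyramid with $N$ vertices can route any permutation via matchings in $O(dN^{1/d})$ steps. We study the constant in this bound when first the number of levels and then the dimension tends to infinity. We show that it cannot be improved below $\kappa=0.8151\ldots$, a number defined by a large deviation rate, and that $\kappa$ is the exact constant in the smoothed sense. That is, suppose the destinations of a random, arbitrarily small, fixed fraction of the pebbles are reshuffled. Then with high probability any given permutation can be routed in $(\kappa+o(1))dN^{1/d}$ steps, while the central reflection still needs $(\kappa-o(1))dN^{1/d}$. Without the perturbation we show that the constant lies between $\kappa$ and $5/4$. The same results hold for the multi-grid.

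\keywords{Routing, Pyramids, Lower Bounds, Smoothed Analysis}
\end{abstract}

\section{Smoothed Routing Number Of A Pyramid}

In the \textit{routing via matchings} model of Alon, Chung and Graham \cite{acg}, every vertex of a connected graph $G$ holds one pebble, and a permutation $\pi$ tells each pebble where to go. A step exchanges pebbles across the edges of a matching. The least number of steps that delivers all pebbles is $rt(G,\pi)$, and the \textit{routing number} is $rt(G)=\max_\pi rt(G,\pi)$. The product theorem of \cite{acg} gives the bound $(2d-1)n$ for the $d$-dimensional mesh of side $n$. By applying mesh routing several times, Banerjee and Richards \cite{br} obtained $O(dN^{1/d})$ for the pyramid and the multi-grid; see also \cite{brs}. Lower bounds that count data movement in the two-dimensional pyramid go back to Miller and Stout \cite{ms}. Leading constants for high-dimensional meshes have been studied in the packet model, where nodes have queues \cite{suel}. Here we ask how small the constant in the bound of \cite{br} can be made.

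The pyramid $\triangle_{m,d}$ has levels $0,\dots,m-1$, where level $l$ is the mesh on $\{0,\dots,2^l-1\}^d$. A vertex $v$ is also joined to the vertices $2v+e$, $e\in\{0,1\}^d$, of the next level. The multi-grid $\triangle'_{m,d}$ keeps only the edge to $2v$ among these. The last level is the \textit{base}. Its side $n=2^{m-1}$ and the total number $N$ of vertices satisfy $n\le N^{1/d}\le 2^{1/d}n$. Let $\rho$ be the permutation that reflects every level in its centre.

Given $\pi$ and $0<\delta<1$, mark each pebble independently with probability $\delta$, and redistribute the destinations of the marked pebbles among them uniformly at random. Call the result $\pi_\delta$. This is the perturbation used by Banderier, Beier and Mehlhorn \cite{bbm} for the smoothed analysis \cite{st} of problems on permutations. With natural logarithms, put
\[
\kappa=\min_{\lambda>0}\ \frac1\lambda\log\frac{2(e^\lambda-1)}{\lambda}=0.8151\ldots
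\]

\begin{theorem}\label{thm:smooth}
Fix $\varepsilon>0$ and $0<\delta<1$, and let $d\ge d_0(\varepsilon,\delta)$ be fixed. Let $G$ be $\triangle_{m,d}$ or $\triangle'_{m,d}$. Each of the following holds with probability tending to $1$ as $m\to\infty$.
\begin{enumerate}
\item[(a)] $rt(G,\pi_\delta)\le(\kappa+\varepsilon)\,dN^{1/d}$. Here $\pi$ is arbitrary and the convergence is uniform in $\pi$.
\item[(b)] $rt(G,\rho_\delta)\ge(\kappa-\varepsilon)\,dN^{1/d}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:worst}
Let $G$ be $\triangle_{m,d}$ or $\triangle'_{m,d}$. For $\varepsilon>0$, $d\ge d_0(\varepsilon)$ and $m\ge m_0(\varepsilon,d)$,
\[
(\kappa-\varepsilon)\,dN^{1/d}\le rt(G)\le\tfrac54\,dN^{1/d}.
\]
\end{theorem}

On the base mesh alone, the perturbed reflection needs $(1-o(1))dn$ steps, because some pebble near a corner is unmarked. So the upper levels, which contain only about a $2^{-d}$ fraction of the vertices, save more than $18\%$ of the smoothed routing time. We do not determine the constant for unperturbed worst-case permutations, and our results say nothing about small $d$.

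The number $\kappa$ arises as follows. Under $\rho$, the fraction of pebbles that must travel farther than $\kappa dn$ is about $2^{-d}$, which is as many as the upper levels can help. The upper bounds take more work. We route almost all pebbles through random intermediate positions, following Valiant and Brebner \cite{vb}. The remaining pebbles travel individually at the same time, while other pebbles take turns filling the places they leave. The perturbation is used only to supply these substitutes.

\subsection{The Lower Bounds}

\begin{proof}[of Theorem \ref{thm:smooth}(b) and the lower bound in Theorem \ref{thm:worst}]
It suffices to treat the pyramid, with $d\ge2$ and $\varepsilon<1/4$. Place each vertex at the centre of the cube of base vertices below it, and measure distance in $\ell_1$. At height $k$ above the base, a mesh edge has length $2^k$ and a downward edge has length $d2^{k-2}$. Charge each matched edge outside the base to a highest endpoint. In one step, these edges move pebbles a total distance of at most
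\begin{equation}\label{eq:help}
\sum_{k\ge1}2^{-kd}n^d\cdot d2^k\le 4d\,2^{-d}n^d .
\end{equation}

Let $a=\kappa-\varepsilon/2$, and let $A$ be the set of base vertices $v$ with $\|v-\rho(v)\|_1\ge adn$. As $m\to\infty$, the ratio $|A|/n^d$ tends to the probability that $d$ independent uniform variables on $[0,1]$ have mean at least $a$. By Cram\'er's theorem \cite{dz} this probability is $e^{-(r+o(1))d}$, where
\[
r=\max_{\lambda>0}\Big(\lambda a-\log\frac{e^\lambda-1}\lambda\Big).
\]
Since $a<\kappa$, we have $r<\log2$. So for some $c=c(\varepsilon)>0$ we have $|A|\ge e^{cd}2^{-d}n^d$ when $d$ and then $m$ are large.

Suppose a permutation agrees with $\rho$ on $\theta|A|$ vertices of $A$ and is routed in at most $(\kappa-\varepsilon)dn$ steps. Each of these pebbles covers distance at least $\varepsilon dn/2$ on edges outside the base. By (\ref{eq:help}), $\theta e^{cd}\varepsilon/2\le4d$, which is false for fixed $\theta>0$ and large $d$. For $\rho$ take $\theta=1$. For $\rho_\delta$ we may take $\theta=(1-\delta)/2$ with probability tending to $1$. \qed
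\end{proof}

\subsection{Cells And Basic Moves}

From now on we work in the multi-grid. Fix a large power of two $K$ and put $q=K^2$. Then take $d$ large in terms of $K$ and $\delta$, and finally let $m\to\infty$. Put
\[
D=d-1,\qquad s=n/q,\qquad \eta=\exp(-D/q^5).
\]
\textit{Time is measured in units of $n/2$ steps}, so our goal for Theorem \ref{thm:smooth} is time $(2\kappa+O(1/K))D$. Constants in $O(\cdot)$ are absolute, and $e^{o(D)}$ refers to $D\to\infty$ with $K$ fixed. A quantity is \textit{bounded} if it is bounded in terms of $K$ and $d$. A set is \textit{negligible} if it has size $o(n^d)$ as $m\to\infty$, uniformly in the permutation.

We use two facts from \cite{acg}: a path on $k$ vertices has routing number at most $k$, and $rt(G\times H)\le2rt(G)+rt(H)$. Hence the routing number of a mesh is at most twice the sum of its side lengths.

Set aside the levels of side less than $q$, which have a bounded number of vertices. Number the coordinates $0,\dots,D$. On every other level, cut each of the coordinates $1,\dots,D$ into $q$ equal intervals. Label the intervals, in order, by the points of
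\[
Q=\{\pm1/q,\pm3/q,\dots,\pm(q-1)/q\}\subset[-1,1].
\]
The vertices with label $x\in\Omega=Q^D$, on all these levels together, form the \textit{cell} $x$. A cell has $M=ns^D$ base vertices. The \textit{mass} of a set of vertices or pebbles is its size divided by $M$. The \textit{source} and \textit{target} of a pebble are the cells in which it starts and must end. A \textit{shuffle} is a permutation that maps every cell to itself and fixes the other vertices.

\begin{lemma}\label{lem:shuffle}
The following can be routed in time $O(D/q)$: (i) any shuffle; (ii) any permutation that moves a negligible set of pebbles.
\end{lemma}

\begin{proof}
For (i) we apply the argument of \cite{br} inside each cell. A permutation is a product of two involutions, so consider an involution. The edges between levels form disjoint vertical paths that end in the base. At least half of the vertices on each level of the cell are tops of such paths. So the transpositions between different levels can be split into two batches, in which a transposition between levels $i<j$ gets its own path with top on level $i$. For each batch, bring the pebbles to their paths within the levels, swap them along the paths, and undo the first move. Finally do the transpositions within levels. This takes $O(n+Ds+m)$ steps.

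For (ii), first deliver the pebbles destined for the levels that were set aside. This needs a bounded number of transpositions, each along a path of length $O(dm)$. The remaining permutation can be conjugated by a shuffle into the level of side $n/q$. There it is routed in $2dn/q$ steps. \qed
\end{proof}

It is therefore enough to bring all but a negligible set of pebbles to their target cells. We will often divide a set into a bounded number of parts in prescribed proportions. Rounding then affects a negligible set, and equalities between numbers of pebbles are understood up to such errors.

A \textit{slice} is the set of base vertices with a given coordinate $0$. A \textit{tile} is the intersection of a slice and a cell; it has $s^D$ vertices. Using paths in direction $0$, we can permute the tiles of every cell in time $2$.

Let the cells $a,b$ differ in one coordinate. In a given slice, path routing exchanges their two tiles in time $\|a-b\|_1+2/q\le2$ and restores all other pebbles. We call this a \textit{slow hop}. It \textit{sweeps} the cells of the segment from $a$ to $b$, and uses no others. The level above the base has $n/2$ slices of its own, with tiles of side $s/2$. Bundle these slices into $2^{-d}n$ \textit{fast lanes} of $2^D$ slices each. A fast lane also has $s^D$ vertices in each cell, and there the same exchange, a \textit{fast hop}, takes half the time.

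Finally, let $J$ be an integer in $[K,3K]$, to be chosen later. Choose disjoint \textit{groups} $B_1,\dots,B_J$ of slices of the base. They have a common size divisible by $q^D$, and they leave out between $\eta n$ and $3\eta n/2$ slices. The vertices of the cells that lie in no group form the \textit{depot}. It includes the upper levels of the cells, and it has the same mass $\eta_1\in[\eta,2\eta]$ in every cell.

\subsection{Short Trips With Small Load}

A \textit{trip} is a walk on the cells made of hops, each declared slow or fast. Its duration is the sum of the times of its hops. Given a family of trips with masses, its \textit{load} is the largest total mass of stops in one cell, counted with multiplicity and including first and last stops. Its \textit{fast load} counts only the stops at ends of fast hops. The family is \textit{light} if every trip changes speed at most twice, the load is at most $e^{o(D)}$, and the fast load is at most $2^{-D}e^{o(D)}$.

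\begin{lemma}\label{lem:trips}
\begin{enumerate}
\item[(a)] Let $F:\Omega^2\to[0,\infty)$ have row and column sums at most $1$. Some light family carries mass $F(x,y)$ from $x$ to $y$, for all $x,y$, by trips of duration at most $(2\kappa+O(1/q))D$. The bounds are uniform in $F$.
\item[(b)] There are sets $W(x)\subseteq\Omega$ with $|W(x)|\ge\frac34q^D$ such that some light family carries mass $q^{-D}$ from every $x$ to every $w\in W(x)$, by trips of duration at most $(0.856+O(1/q))D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \textit{type} of $x$ is the empirical distribution $\nu_x$ of $|x_1|,\dots,|x_D|$. Write
\[
\langle f\rangle_x=\frac1D\sum_i f(|x_i|),\qquad R(x)=\sum_u\nu_x(u)\log\frac{q\,\nu_x(u)}2 .
\]
Call $x$ \textit{rare} if $R(x)>\log2$, and \textit{common} otherwise. There are at most $(D+1)^q$ types, and at most a fraction $e^{-DR(x)}$ of the cells have the type of $x$ \cite{dz}. So among the cells with any given signs, at most a fraction $(D+1)^q2^{-D}$ are rare.

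For convex $f$ on $(0,1]$, Jensen's inequality and the midpoint rule give
\begin{equation}\label{eq:gibbs}
\langle f\rangle_x\le R(x)+\log\Big(\frac2q\sum_{u\in Q,\,u>0}e^{f(u)}\Big)\le R(x)+\log\int_0^1e^{f(u)}du .
\end{equation}
We apply this three times. First, $f(u)=\lambda u$ shows that
\begin{equation}\label{eq:first}
\langle u\rangle_x\le\kappa\quad\text{for common }x.
\end{equation}
Second, $\int_0^1e^{3u^2}du=\sum_k 3^k/(k!(2k+1))<4.223$, so
\begin{equation}\label{eq:second}
3\langle u^2\rangle_x\le R(x)+1.441 .
\end{equation}
Third, let $g(u)$ be the mean distance from $u$ to a uniform point of $[-5/6,5/6]$. Thus $g(u)=5/12+3u^2/5$ for $0\le u\le5/6$, and $g(u)=u$ for $u\ge5/6$. With $\alpha=35/12$,
\[
\int_0^1\frac{e^{7g(u)}}{\sqrt u}\,du\le\sqrt{\tfrac56}\;e^\alpha\sum_{k\ge0}\frac{\alpha^k}{k!\,(2k+\frac12)}+\sqrt{\tfrac65}\;\frac{e^7-e^{35/6}}7<91+119 .
\]
(The series is less than $5.38$.) Hence
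\begin{equation}\label{eq:third}
7\langle g\rangle_x-\tfrac12\langle\log u\rangle_x\le R(x)+\log210 .
\end{equation}
We also use $0.815<\kappa<0.816$. The upper bound comes from $\lambda=5.26$. The lower bound follows from Jensen's inequality, since the density on $[0,1]$ proportional to $e^{5.26u}$ has mean $0.8151\ldots$ and relative entropy $0.6928\ldots<\log2$.

\medskip\noindent\textit{The trips.}
A \textit{leg} from a common cell $x$ to a cell $w$ changes the coordinates one at a time, in uniformly random order, by slow hops. A leg from a rare cell $x$ first changes each $|x_i|$ to $|w_i|$ by slow hops, keeping the signs. It then corrects the signs by fast hops.

Given $x$ and $y$, we choose intervals $I_i\subseteq[-1,1]$ as below. Independently for each $i$, let $w_i$ be the point of $Q$ nearest to a uniform point of $I_i$. The trip is a leg from $x$ to $w$, followed by the reverse of a leg from $y$ to $w$. It changes speed at most twice. Put $h_i=\log(2/|I_i|)$ and $h=\frac1D\sum h_i$. Then $w_i$ takes each value with probability at most $e^{h_i}/q$. By \textit{cost} we mean expected duration divided by $D$, omitting terms $O(1/q)$.

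Suppose first that $w$ is uniform. A leg from a common $x$ costs $(1+\langle u^2\rangle_x)/2$, which is at most $0.856$ by (\ref{eq:second}). A leg from a rare $x$ costs at most $1/2+1/4$, for the absolute values and the signs respectively.

\textit{Case 1: one of $x,y$ is rare, or $\langle u^2\rangle_x+\langle u^2\rangle_y\le1.26$.} Take $I_i=[-1,1]$. The cost is at most $\max(0.75+0.856,\,1.63)<2\kappa$.

In the other two cases $x$ and $y$ are common, and we will also show that
\begin{equation}\label{eq:info}
h\le\min(R(x),R(y)).
\end{equation}
For this it suffices to have $h\le R(x)+R(y)-\log2$.

\textit{Case 2: Case 1 fails and $\langle g\rangle_x+\langle g\rangle_y\le2\kappa$.} Take $I_i=[-5/6,5/6]$. The cost is at most $2\kappa$. By (\ref{eq:second}),
\[
R(x)+R(y)-\log2\ge3.78-2.882-\log2>0.2>\log(6/5)=h .
\]

\textit{Case 3: Cases 1 and 2 fail.} Let $I_i\subseteq[-1,1]$ be an interval of length $|x_i|+|y_i|$ that contains $x_i$ and $y_i$. The mean distance from either point to a uniform point of $I_i$ is at most $|I_i|/2$. So the cost is at most $2\kappa$ by (\ref{eq:first}). The AM--GM inequality and (\ref{eq:third}) give
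\[
h\le-\tfrac12\big(\langle\log u\rangle_x+\langle\log u\rangle_y\big)\le R(x)+R(y)+2\log210-14\kappa<R(x)+R(y)-0.71 .
\]
This proves (\ref{eq:info}).

\medskip\noindent\textit{Conditioning.}
The duration is a sum of $D$ independent terms of size $O(1)$. By Hoeffding's inequality \cite{hoef}, with probability $1-o(1)$ it exceeds its mean by at most $D^{2/3}$. In Cases 2 and 3, with probability $1-o(1)$, every initial segment $S$ of the random order of the leg from $x$ satisfies
\begin{equation}\label{eq:prefix}
\sum_{i\in S}\Big(h_i-\log\frac{q\,\nu_x(|x_i|)}2\Big)\le D^{2/3},
\end{equation}
and likewise for $y$. Indeed, the terms are $O(\log(qD))$, their total is at most $0$ by (\ref{eq:info}), and Hoeffding's inequality also holds for sampling without replacement. Condition on all these events, which at most doubles probabilities. Split $F(x,y)$ according to the conditional law.

\medskip\noindent\textit{The load.}
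By symmetry we consider only the legs from $x$. In Case 1, before conditioning, each stage of a leg replaces a coordinate, an absolute value or a sign by an independent uniform one. This cannot increase the largest mass in a cell. Treating common and rare $x$ separately, we get load $O(D)$. When the fast hops begin, the absolute values are uniform, so each cell has mass at most $(D+1)^q2^{-D}$ coming from rare cells. This gives the bound on the fast load.

In Cases 2 and 3, fix the type $\nu$ of $x$ and the set $S$ of the first $k$ coordinates changed. By (\ref{eq:prefix}) and $\sum_yF(x,y)\le1$, the mass then in a cell $z$ is at most
\[
2e^{D^{2/3}}\sum_{x:\ x_i=z_i\ (i\notin S)}\ \prod_{i\in S}\frac{\nu(|x_i|)}2=2e^{D^{2/3}} .
\]
Average over $S$, and sum over $k$ and $\nu$. This proves (a).

For (b) use a single leg to a uniform $w$. Let $W(x)$ consist of those $w$ for which its duration exceeds the mean by at most $D^{2/3}$. The loads are bounded as in Case 1. \qed
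\end{proof}

\subsection{Routing Most Of The Pebbles}

The load in Lemma \ref{lem:trips} is too large for all pebbles to travel in this way. Most of them use the following procedure instead. A \textit{run} is a sequence of matchings that acts within each slice separately.

\begin{lemma}\label{lem:bulk}
Suppose each cell is the target of equally many pebbles of a group. There is a procedure on the group, consisting of a shuffle, a run, a shuffle and a run, after which all but a fraction $e^{-D/q^2}$ of its pebbles are in their target cells. Each run takes time at most $(2/3+4/q)D$.
\end{lemma}

\begin{proof}
Identify $Q$ with $\mathbb Z_q$ in order, and divide the slices of the group equally among the vectors $\tau\in\mathbb Z_q^D$. An \textit{ideal run} translates every slice by its vector $s\tau$, modulo $n$. Divide the pebbles with source $x$ and target $y$ equally among all intermediate cells $w$. The first shuffle puts them in slices with $\tau=w-x$. After an ideal run, the second shuffle puts them in slices with $\tau=y-w$. Both times each $\tau$ receives a fraction $q^{-D}$ of the group's pebbles in each cell, so these shuffles exist. A second ideal run would finish the job. It remains to approximate an ideal run quickly.

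A cyclic shift of a path by $p$ exchanges its first $n-p$ pebbles with its last $p$. Number the pebbles of each part starting from the border between the parts. Swap the $j$th pebble of one part with the $l$th of the other at step $j+l-1$. Every pebble then moves in one direction, in consecutive steps, and the mean number of moves is $2p(n-p)/n$. For $p=st$ with $t$ uniform in $\{0,\dots,q-1\}$, this averages at most $n/3$.

Cut this schedule into $q$ rounds of $s$ steps. Let $A_j(t)$ be the set of vertices matched during round $j$, and let $p_j$ be the average of $|A_j(t)|/n$. A pebble that moves $ks$ times does so in at most $k+1$ rounds. Hence $\sum_jp_j\le q/3+1$.

Now consider round $j$ in a slice with vector $\tau$. For a vertex $v$ put $H=\{i:v_i\in A_j(\tau_i)\}$. The sets
\[
\prod_{i\in H}A_j(\tau_i)\times\prod_{i\notin H}\{v_i\}
\]
partition the slice. In such a set we can perform round $j$ of all $D$ shifts in $|H|s$ steps, by treating the coordinates in $H$ one after another. We do so if $|H|\le(p_j+1/q)D$, and otherwise leave the set idle. All rounds together take at most $(q/3+2)Ds$ steps, as claimed.

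Choose a pebble of the group uniformly and follow its ideal trajectory. At the start of round $j$ the pairs $(\tau_i,v_i)$ are independent and uniform, so $|H|$ is binomial with parameters $D,p_j$. By Hoeffding's inequality the pebble is in an idle set with probability at most $e^{-2D/q^2}$. Over both runs, at most a fraction $2qe^{-2D/q^2}$ of the pebbles leave their ideal trajectories. This is less than $\frac12e^{-D/q^2}$. \qed
\end{proof}

\subsection{Exchanging A Small Set}

The pebbles missed by Lemma \ref{lem:bulk} are few, but in some cells they may fill the whole group. The next lemma trades them for pebbles that are sparse in every cell.

\begin{lemma}\label{lem:exchange}
Let $E$ be a set of at most $e^{-D/q^2}n^d$ vertices of one group. There is a map $\phi:E\to\Omega$, with all fibres of mass at most $\eta^2$, that has the following property. Give some of the vertices $v\in E$ distinct partners $v'\notin E$, with $v'$ in the cell $\phi(v)$. Then the product of the transpositions $(v\;v')$ can be routed in time $O(D/q)$.
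\end{lemma}

\begin{proof}
By a shuffle, pack the pebbles of $E$ in each cell into as few tiles of the group as possible. Call these tiles red. There are at most $2e^{-D/q^2}nq^D$ of them. We spread them out using the $L$ slices outside the depot.

Let $a\le L/2$ be the largest number of red tiles in a cell, and suppose $a>\eta^2n$. The set $U$ of cells with more than $a/2$ red tiles satisfies
\[
|U|\le4\eta^{-2}e^{-D/q^2}q^D\le e^{-D/(2q^2)}q^D .
\]
Let $S\subseteq U$ be nonempty. By the Loomis--Whitney inequality \cite{lw}, in some direction $S$ meets at least $|S|^{1-1/D}\ge e^{1/(2q^2)}|S|/q$ lines of $\Omega$. At most $|S|/q$ of these lie inside $S$. Each of the others contains a cell outside $S$ that is adjacent to $S$. So $S$ has at least $\gamma|S|$ outside neighbours, where $\gamma=1/(2q^3)$.

Put $b=\lfloor a/4\rfloor$. By Hall's theorem, each cell of $U$ can send $b$ red tiles to itself or to adjacent cells so that no cell receives more than $\lceil b/(1+\gamma)\rceil$. The moves between different cells form a bipartite multigraph of degree at most $2b\le L$. By K\"onig's theorem we can give each move a slice so that moves in the same slice are disjoint. Permute the tiles within cells so that each move has a red tile at its start and a tile that is not red at its end. This is possible because $a+b\le L$. Then make all the hops at once.

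This round takes time $O(1)$. Afterwards the number of red tiles in any cell is at most
\[
\max\big(3a/4,\ a-b+\lceil b/(1+\gamma)\rceil\big)\le(1-\gamma/10)a .
\]
Since $(1-\gamma/10)^{D/q}\le\eta^2$ for $q\ge40$, we reach $a\le\eta^2n$ within $\lceil D/q\rceil$ rounds. Let $\phi(v)$ be the cell reached by the pebble from $v$.

Given the partners, let the initial shuffle also put their pebbles in the depot. There is room for them, and the rounds leave them in place. After the last round, a shuffle swaps the pebble from each $v$ with the pebble from $v'$. Then undo the rounds and the initial shuffle. \qed
\end{proof}

\subsection{Carrying Out The Trips}

We now show that trips of small load can be made while the groups are busy. A \textit{plan} is an imaginary process in which the depot is replaced by freely moving \textit{seats}. There is one seat for each depot vertex, and each seat holds one pebble. A plan has $J$ epochs. Boundary $0$ is the start, and boundary $k$ is the end of epoch $k$. We require the following.
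\begin{enumerate}
\item[(P1)] In epoch $k$ the group $B_k$ rests. Every other group performs a run of time at most $D/K$.
\item[(P2)] In each epoch each seat makes a trip, possibly with no hops, at a single speed and of duration at most $D/K$. The trips of all epochs together have load at most $D^{-5}$ and fast load at most $2^{-D}D^{-5}$. Each cell has as many seats at the end as at the start.
\item[(P3)] At a boundary, a group may undergo a shuffle within itself, or an exchange as in Lemma \ref{lem:exchange} with seats as partners. Each group undergoes $O(1)$ such operations in all. No seat is used twice at one boundary.
\end{enumerate}

\begin{lemma}\label{lem:plan}
For any plan, there is a routing of time $(J+O(1))D/K$ that brings all but a negligible set of pebbles to the cells in which the plan leaves them.
\end{lemma}

\begin{proof}
A \textit{block} is a set of $s^D$ pebbles in one cell. A shuffle can place a block in any tile or fast lane of that cell. The number of possible itineraries of a seat is bounded. So, ignoring a negligible set of seats and the exchanges that involve them, we can bundle seats with the same itinerary into blocks. These blocks make at most $nD^{-5}$ stops in any cell. The contents of the tiles of a resting group are blocks too.

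We use the following observation several times. Consider jobs, each a sequence of hops that sweeps at most $qD$ cells, such that each cell is a stop of at most $r$ jobs. A hop that sweeps $z$ has its ends on one of the $D$ lines through $z$. So each job shares a swept cell with at most $q^2D^2r$ others. By greedy colouring, all jobs can be done simultaneously in $q^2D^2r+1$ slices or fast lanes. For $r=O(nD^{-4})$ the slices of one group suffice. For $r\le2^{-D}D^{-5}n$ the fast lanes suffice.

When a block of seats hops from $a$ to $b$, it pushes another block from $b$ to $a$. We call a block that is in $a$ but belongs in $b$ a \textit{debt} $a\to b$. At the start of epoch $k$ the following will hold.
\begin{itemize}
\item Every seat is in its planned cell.
\item Every group other than $B_k$ is exactly as planned.
\item The blocks of $B_k$ are in their planned cells, except for one debt $a\to b$ for each hop $a\to b$ made so far by a block of seats.
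\end{itemize}
A group has at least $n/(4K)$ blocks in each cell. We will only use $O(nD^{-4})$ of them at a time, so undisplaced blocks are always available.

\medskip\noindent\textit{An epoch.}
Erase the loops from the trips of epoch $k$. Each trip sweeps at most $qD/K$ cells. By the observation, we can assign the slow trips to slices of $B_k$ and the fast trips to fast lanes. A shuffle puts each travelling block in its slice or lane, with undisplaced blocks of $B_k$ at its later stops. All trips are then made in time $D/K$, while the other groups perform their runs.

If $k<J$, we next pass the debts to $B_{k+1}$. For each debt $a\to b$, one hop exchanges the displaced block with an undisplaced block of $B_{k+1}$ in $b$. After a shuffle, these hops can all be made at once. Another shuffle then restores $B_k$ exactly. The operations (P3) at boundary $k$ are done just before this transfer if they concern $B_{k+1}$, and just after it otherwise. In both cases the group concerned is exactly as planned, so Lemmas \ref{lem:shuffle} and \ref{lem:exchange} apply.

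\medskip\noindent\textit{Paying the debts.}
After epoch $J$, by (P2), as many debts enter each cell as leave it. Up to a negligible set of pebbles, they split into simple directed cycles. Divide the copies of each cycle equally among the cells $w\in\Omega$. We contract each cycle $(a_j)$ to its cell $w$. For $0\le i\le D$, let $a_j^i$ be $a_j$ with its first $i$ coordinates replaced by those of $w$. For each $j$ and $1\le i\le D$, consider the closed walk
\begin{equation}\label{eq:square}
a_j^{i-1}\to a_{j+1}^{i-1}\to a_{j+1}^i\to a_j^i\to a_j^{i-1}.
\end{equation}
Consecutive cells in it differ in at most one coordinate. Omit the arcs whose ends coincide. Since $a_j^D=w$ for all $j$, the arcs of these walks are the arcs of the original cycle together with pairs of opposite arcs.

For fixed $i$, a cell occurs as $a_j^i$ at most $q^i\cdot nD^{-5}\cdot q^{-i}$ times over all cycles. So each cell lies on $O(nD^{-4})$ of the walks (\ref{eq:square}), and the observation applies. First create each pair of opposite debts by exchanging two undisplaced blocks of $B_J$. The debts now split into simple cycles of length at most four. Each of these is paid by at most three hops in one slice. This takes $O(1)$ shuffles and $O(1)$ further time. Finally restore $B_J$ and do the operations at boundary $J$.

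Apart from the $J$ epochs, we have used time $J\cdot O(D/q)=O(D/K)$. \qed
\end{proof}

\subsection{The Upper Bounds}

Both upper bounds use the same plan. They differ in the initial contents of the depot, in the choice of certain helper pebbles, and in two integers $J$ and $k_1$, with $0.7K\le k_1<J/2$. Put $k_2=J-k_1$.

Call the pebbles with a given source and target a \textit{class}. An initial shuffle fills the depot so that each cell is the target of mass $\eta_1$ of depot pebbles. It divides the rest of each class equally among the groups. Apply Lemma \ref{lem:bulk} to each group. Its first run takes place in epochs $1,\dots,k_1$, its second shuffle immediately after them, and its second run in epochs $k_2+1,\dots,J$. For large $K$ this leaves room for the epoch of rest.

Call a pebble \textit{bad} if this procedure would not bring it to its target. The sequence of positions it would occupy is a \textit{bad slot}. The bad slots stand still between boundaries $k_1$ and $k_2$. Apply Lemma \ref{lem:exchange} to the positions of the bad slots of each group at the start, in this middle period, and at the end. This gives each bad slot $b$ three cells $p(b)$, $z(b)$ and $r(b)$, from which a seat can exchange pebbles with $b$ at those times. Over all groups, the fibres of $p$, $z$ and $r$ have mass at most $J\eta^2\le\eta/6$.

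In each cell, as many bad slots end as there are bad pebbles with that target. So there is a bijection $b\mapsto b'$ of the bad slots such that $b'$ ends in the target of the pebble that starts in $b$.

For each bad slot $b$ we will choose three depot pebbles, its \textit{helpers}, with no pebble chosen twice. The first has source $p(b)$ and the third has target $r(b)$. They occupy $b$ in turn, and their seats move as follows.
\begin{enumerate}
\item At boundary $0$ the first helper is exchanged with the bad pebble in $b$. Its seat carries the bad pebble to $r(b')$. At boundary $J$ the bad pebble is exchanged with the occupant of $b'$.
\item The seat of the second helper reaches $z(b)$ by boundary $k_1$. There the second helper replaces the first in $b$, and the seat carries the first helper to its target.
\item The seat of the third helper reaches $z(b)$ by boundary $k_2$. There the third helper replaces the second in $b$, and the seat carries the second helper to its target.
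\end{enumerate}
At boundary $J$ the third helper leaves $b$ for a seat in $r(b)$, which is its target. Every other seat carries its own pebble to its target. So all pebbles end in their target cells, and each cell ends with its original number of seats.

The bad pebbles, and the depot pebbles that are not helpers, travel by Lemma \ref{lem:trips}(a) with masses scaled by $2\eta$. The helpers will also use $O(1)$ light families, or parts of them, with masses scaled by at most $2\eta$. The total load, including seats that wait, is then at most $\eta e^{o(D)}\le D^{-5}$. Likewise the fast load is at most $2^{-D}D^{-5}$.

A trip of duration $(t+O(1/q))D$, $t\le2$, with at most two changes of speed fits into $\lceil tK\rceil+5$ epochs. Indeed, we may start a new epoch at each change of speed, and otherwise we lose time at most $2$ per epoch by postponing a hop. It remains to choose the helpers and their trips so that they arrive on time. Lemmas \ref{lem:plan} and \ref{lem:shuffle} then route the permutation in
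\begin{equation}\label{eq:total}
\Big(\frac J{2K}+O(1/K)\Big)\,dn\quad\text{steps.}
\end{equation}
Below, to choose a helper at random means to divide the bad slots with the same $p,z,r$ among the classes in the stated proportions.

\begin{proof}[of Theorem \ref{thm:smooth}(a)]
With probability tending to $1$, a fraction $\delta+o(1)$ of the pebbles with any given source are marked, and the same holds for any given target under $\pi$. Given the marks, the number of marked pebbles that $\pi_\delta$ sends from $x$ to $y$ is hypergeometric. By Chebyshev's inequality, with probability tending to $1$ uniformly in $\pi$, every class of $\pi_\delta$ has mass at least $\delta q^{-D}/2\ge\eta_1q^{-D}$. This is the only property of $\pi_\delta$ that we use. Fill the depot with mass $\eta_1q^{-D}$ from each class, and put
\[
J=\lceil2\kappa K\rceil+5,\qquad k_1=\lceil0.7K\rceil .
\]

Write $z=z(b)$. Choose the target of the first helper and the source of the third uniformly from $W(z)$. These helpers travel by Lemma \ref{lem:trips}(b), the third in reverse. Each has $J-k_1\ge0.93K$ epochs, which is enough.

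For the second helper, split the coordinates into two parts of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$, and write $z=(z',z'')$. Choose $u=(u',u'')\in\Omega$ uniformly subject to
\[
\|u'-z'\|_1\le0.6D,\qquad \|u''-z''\|_1\le0.6D .
\]
Each coordinate of a uniform cell contributes at most $1$ on average, so by Hoeffding's inequality at least half of all cells qualify. Take a helper with source $(u',z'')$ and target $(z',u'')$. It travels to $z$, and later from $z$, by slow hops that change the coordinates in order. Each of these trips fits into $k_1$ epochs. Seen from $z$, each stage replaces a coordinate by a uniform one, up to an overall factor $2$ from the restriction on $u$. So these trips have load $O(\eta D)$.

Finally we check the supply of helpers. The class of a first helper determines $p(b)$. The class of a third helper determines $r(b)$. The class of a second helper determines both $z$ and $u$. So each of the three roles takes mass at most $(\eta/6)\cdot2q^{-D}$ from any class, and the depot contains enough. By (\ref{eq:total}) we use $(\kappa+O(1/K))dn$ steps. Take $K$ large in terms of $\varepsilon$. \qed
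\end{proof}

\begin{proof}[of the upper bound in Theorem \ref{thm:worst}]
Let $\pi$ be arbitrary. Fill the depot with the same fraction of every class, and put
\[
k_1=\lceil0.856K\rceil+5,\qquad J=k_1+\lceil2\kappa K\rceil+5 .
\]
Choose the first helper uniformly among the depot pebbles with source $p(b)$, and the third among those with target $r(b)$. Choose the second uniformly among the depot pebbles whose source and target both lie in $W(z(b))$. At least half of the depot pebbles qualify. Each role then takes at most a third of the depot's share of any class.

The first and third helpers have $\lceil2\kappa K\rceil+5$ epochs for their trips, and travel by Lemma \ref{lem:trips}(a). Each of the two trips of the second helpers carries mass at most $\eta q^{-D}$ between a cell $z$ and a cell of $W(z)$. By Lemma \ref{lem:trips}(b) these trips fit into $k_1$ epochs. By (\ref{eq:total}) we use $(\kappa+0.428+O(1/K))dn$ steps. Since $\kappa+0.428<1.244$, this is at most $\frac54dN^{1/d}$ for large $K$. \qed
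\end{proof}

\end{document}
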